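\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bta}{{\boldsymbol{\tau}}}
\newcommand{\bt}{{\mathbf{t}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Functional Forms and Exact Minimum Dimension of Spoofing Attacks That Defeat Unknown Quantizers}
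\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic vector is estimated from quantized sensor data, some of which is altered before quantization by an attack with unknown parameters. Zhang, Blum, Kaplan and Lu gave a test, at a given quantizer, for whether the attacked data is useless for reducing the Cram\'er--Rao bound (CRB). They proposed passing it by using more attack parameters than the data has free cell probabilities. We show that this count is neither necessary nor sufficient, and we find the exact minimum dimension of an optimum attack by invertible transformations, for every analytic model. At each threshold quantizer the minimum is the rank of a Lie algebra determined by the model. For almost every quantizer it takes the same value, which is attained by one attack that knows neither the thresholds nor the desired parameter. This attack also makes the data useless in the minimax sense, for every loss and at finite sample size. For one stationary $R$-level sensor the minimum is $\min\{R-1,d\}$, where $d\le3$ for transformed location, location--scale and M\"obius models and $d=\infty$ for all others. For stationary sensors we also classify the attacks, invertible or not, that are optimum for almost every quantizer and parameter value.
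\end{abstract}

\section{Introduction}

Networks of inexpensive sensors usually report only a few bits per measurement to a fusion center (FC). An adversary with access to the analog signals can distort them before they are quantized. Zhang, Blum, Kaplan and Lu \cite{ZBKL} asked which of these spoofing attacks make the affected data useless, even to an FC that knows which sensors are attacked. Their answer is a condition on Fisher information matrices (FIMs) at a given quantizer. The adversary in their model does not know the quantizer, however. This leaves two questions: which functional forms succeed without that knowledge, and how many parameters do they need?

\subsection{System and Adversary Models}

The desired parameter $\bth$ lies in a connected open set $\Theta\subseteq\R^{D_\theta}$. The unattacked sensors have a nonsingular FIM $\mathbf J_0$. The sensors in a finite set $\cA$ share an unknown attack parameter $\bta$, which lies in a connected open set $\Omega\subseteq\R^D$. Groups with separate attack parameters contribute additively to the information on $\bth$, so it is enough to treat one group.

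Sensor $j\in\cA$ takes $K_j$ real measurements, and all measurements in the network are independent. We call a pair $i=(j,k)$ with $1\le k\le K_j$ a \emph{channel}. Its measurement $x_i$ has distribution function $F_i(x|\bth)$, and the attacked version $\tilde x_i$ has distribution function $G_i(x|\bth,\bta)$. The FC knows these functional forms.

\begin{assumption}
The functions $F_i$ and $G_i$ are jointly real analytic in their arguments and have positive densities $f_i$ and $g_i$ on $\R$.
\end{assumption}

Sensor $j$ applies the same $R_j$-level quantizer to all its measurements. The quantizer has $m_j=R_j-1\ge1$ thresholds $t_{j1}<\dots<t_{jm_j}$. Regions other than intervals are treated in Corollary~\ref{cor:borel}. We write $\bt$ for the list of all thresholds and $\cT$ for the open convex set of such lists. Each channel of sensor $j$ carries $m_j$ \emph{threshold points} $(i,t_{jr})$, so their total number is
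\begin{equation}\label{eq:M}
M=\sum_{j\in\cA}K_j(R_j-1).
\end{equation}

An adversary who overwrites the measurements needs no parameter at all. The question of dimension therefore concerns attacks that destroy no analog information and do their damage through the uncertainty in $\bta$.

\begin{definition}[Invertible attack]
An attack is invertible if $\tilde x_i=T_i(x_i;\bta)$, where $T_i$ is jointly analytic, each $T_i(\cdot;\bta)$ is an increasing diffeomorphism of $\R$, $\mathbf 0\in\Omega$, and $T_i(x;\mathbf 0)=x$.
\end{definition}

Offsets, gains and monotone nonlinear distortions are examples. The maps $T_i$ do not depend on $\bth$.

\subsection{Performance Metric}

Let $\mathbf J$ be the FIM of all the quantized data for $(\bth,\bta)$. The CRB for $\bth$ is the symmetric matrix $\mathbf C$ given by
\begin{equation}\label{eq:crb}
\mathbf w^T\mathbf C\mathbf w=\sup_{\boldsymbol\delta,\boldsymbol\alpha}\left\{2\mathbf w^T\boldsymbol\delta-
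\begin{bmatrix}\boldsymbol\delta\\ \boldsymbol\alpha\end{bmatrix}^T\mathbf J
\begin{bmatrix}\boldsymbol\delta\\ \boldsymbol\alpha\end{bmatrix}\right\}.
\end{equation}
This is the leading block of $\mathbf J^{-1}$, or of the pseudoinverse when $\mathbf J$ is singular \cite{SM}. We adopt the term \emph{optimal guaranteed degradation spoofing attack} (OGDSA) from \cite{ZBKL} and make its quantifiers explicit.

\begin{definition}
An attack is \emph{optimal at} $(\bth,\bta,\bt)$ if $\mathbf C=\mathbf J_0^{-1}$ there. It is an \emph{OGDSA for} $\bt$ if this holds for all $(\bth,\bta)$, and a \emph{blind OGDSA} if it holds for all $(\bth,\bta,\bt)$. It is \emph{exact} if, for every $\bt$, the set of laws of the attacked quantized data obtained by varying $\bta$ is the same for all $\bth$.
\end{definition}

\subsection{Summary of Results and Main Contributions}

The main result of \cite{ZBKL} is a range condition for attacks whose own FIM is nonsingular, together with the sufficient condition $D>M$ for that FIM to be singular. Attacks of the form $\tilde g(x|\lambda\bth+\bta)$ are shown there to be optimal for every quantizer. We improve on these results as follows.

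\begin{enumerate}
\item For stationary sensors, Theorem~\ref{thm:forms} gives all the functional forms that are optimal almost everywhere.
\item For every $\bt$, Theorems~\ref{thm:known} and~\ref{thm:twins} give the least dimension $D(\bt)$ of an invertible OGDSA. Below it, the attacked data reduces the CRB at almost every $(\bth,\bta)$.
\item Theorem~\ref{thm:main}, our main result, gives a formula for the least dimension $D^*$ of an invertible blind OGDSA. It shows that $D^*=D(\bt)$ for almost every $\bt$, so knowing the quantizer almost never saves the adversary a parameter. No stationarity is needed.
\item The attack that attains $D^*$ is exact. The CRB guarantee therefore extends to a finite-sample minimax guarantee for all estimators and losses (Corollary~\ref{cor:minimax}).
\end{enumerate}

\subsection{Related Work}

The closest work after \cite{ZBKL} is \cite{IDQD}, which extends the dimension count to vector quantizers and to identifiability. Its condition is sufficient for the \emph{whole} parameter to be inestimable. It does not decide whether the component $\bth$ is hidden, and it gives no lower bound on $D$. The identification of attacked sensors is studied in \cite{AZB,ZWBK}. Undetectable attacks are built from linear structure in \cite{LNR}, and from affine or Lie group structure of the dynamics in \cite{UB,AA}. We assume no symmetry of the model.

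Several of our tools are classical. Lemma~\ref{lem:crit} is the standard projection of the score, and is \cite[Theorem~2]{ZBKL} in the nonsingular case. Reparameterizing a rank-deficient model is standard \cite{CMF}. The vector fields in \eqref{eq:v} belong to the study of statistical invariance and ancillarity \cite{Lindley,Brillinger,FFS}, and \cite{FFS} discusses their Frobenius integrability. The local classification in Lemma~\ref{lem:lie} is due to Lie \cite{Lie}. Letting vector fields act on many points at once is the method of ensemble control \cite{AS}, and our reductions to pairs follow the idea of the Goursat--Ribet lemma \cite{Ribet}. Writing a monotone function as the integral of an exponential follows Ramsay \cite{Ramsay}.

\subsection{Notation and Organization}

The range of a matrix is $\mathscr R(\cdot)$, and $\partial_\bth,\partial_\bta$ denote Jacobians. The standard Gaussian distribution function is $\Phi$. We often use the fact that an analytic matrix on a connected open set has its maximal rank on an open set of full measure.

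Section~\ref{sec:ex} gives an illustrative example. Section~\ref{sec:forms} treats general attacks, and Section~\ref{sec:dim} finds the minimum dimension of invertible ones. Section~\ref{sec:worked} evaluates it in specific models, and Section~\ref{sec:concl} concludes.

\section{Illustrative Example of an Ineffective High-Dimensional Attack}\label{sec:ex}

Let one sensor report the signs of $K$ independent $\mathcal N(\theta,1)$ measurements, so that $M=K$. Consider the attack
\[
\tilde x=\sum_{l=1}^D\tau_lx^l,\qquad D>K,
\]
which is proposed in \cite[Section~III-A]{ZBKL}. Take $D$ odd, and let $\bta$ range over the open set where $\tau_D>0$ and the polynomial has a positive derivative everywhere. Then $\tilde x$ always has the sign of $x$.

The FIM for $\bta$ is zero, in agreement with \cite[Theorem~1]{ZBKL}. That paper counts such an attack as optimal, because it takes the FC to discard the data when the joint FIM is singular. Yet the bits are unchanged and retain all their information on $\theta$. Under \eqref{eq:crb}, the condition $D>M$ is thus not sufficient. Nor is it necessary, since $\tilde x=x+\tau$ is optimal.

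\section{The Optimality of Spoofing Attacks}\label{sec:forms}

Let $\mathbf G\in\R^M$ collect the values $G_i(t_{jr}|\bth,\bta)$.

\begin{lemma}\label{lem:crit}
We always have $\mathbf C\preceq\mathbf J_0^{-1}$, with equality if and only if
\begin{equation}\label{eq:range}
\mathscr R(\partial_\bth\mathbf G)\subseteq\mathscr R(\partial_\bta\mathbf G).
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $p_{ir}$ are the attacked cell probabilities, the quadratic form in \eqref{eq:crb} is
\[
\boldsymbol\delta^T\mathbf J_0\boldsymbol\delta+\sum_{i,r}\frac{(\partial_\bth p_{ir}\,\boldsymbol\delta+\partial_\bta p_{ir}\,\boldsymbol\alpha)^2}{p_{ir}}.
\]
Its minimum over $\boldsymbol\alpha$ is $\boldsymbol\delta^T(\mathbf J_0+\mathbf E)\boldsymbol\delta$ for some $\mathbf E\succeq0$, so $\mathbf C=(\mathbf J_0+\mathbf E)^{-1}$. We have $\mathbf E=0$ exactly when, for each $\boldsymbol\delta$, some $\boldsymbol\alpha$ makes every summand zero. The entries of $\mathbf G$ are the partial sums of the $p_{ir}$, so this is \eqref{eq:range}.
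\end{IEEEproof}

\subsection{Classification for Stationary Sensors}

Suppose in this section that $G_{(j,k)}=G_j$ for all $k$. The attack need not be invertible. For $\cB\subseteq\cA$ put $m(\cB)=\sum_{j\in\cB}m_j$ and
\[
V_\cB=\spn\{\nabla_\bta G_j(x|\bth,\bta):j\in\cB,\ x\in\R\}.
\]
Define $\bar V_\cB$ in the same way from the gradients in $(\bth,\bta)$. Let $\rho(\cB)$ and $\bar\rho(\cB)$ be the maximal dimensions of these spaces over $\Theta\times\Omega$. Call $(\bth,\bta)$ \emph{regular} if it attains all these maxima. The regular points form an open set of full measure.

\begin{theorem}\label{thm:forms}
The following are equivalent.
\begin{enumerate}
\item[(a)] The attack is optimal on a subset of $\Theta\times\Omega\times\cT$ of positive measure.
\item[(b)] The attack is optimal almost everywhere.
\item[(c)] There is a set $\cB\subseteq\cA$ with two properties. On some nonempty open subset of $\Theta\times\Omega$,
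\begin{equation}\label{eq:absorb}
G_j(x|\bth,\bta)=\tilde G_j(x|\mathbf h(\bth,\bta))\quad\text{for all }j\in\cB,\ x\in\R,
\end{equation}
where $\mathbf h$ is analytic and $\partial_\bta\mathbf h$ has full row rank. In addition,
\begin{equation}\label{eq:saturate}
\rho(\cB\cup\cB')-\rho(\cB)\ge m(\cB')\quad\text{for all }\cB'\subseteq\cA\setminus\cB.
\end{equation}
\end{enumerate}
In that case $\cB$ can be chosen so that a representation \eqref{eq:absorb} exists near every regular point.
\end{theorem}
\begin{IEEEproof}
We use Rado's theorem in its defect form \cite[Section~11.2]{Oxley}. For nonempty subsets $Z_1,\dots,Z_n$ of a finite-dimensional space, the largest rank of a selection $z_a\in Z_a$ is
\[
\min_{A\subseteq\{1,\dots,n\}}\Big(\dim\spn\bigcup_{a\in A}Z_a+n-|A|\Big).
\]
Apply it with $m_j$ copies of the set of gradients of sensor $j$. Requiring distinct ordered thresholds costs nothing, because rank is lower semicontinuous and unaffected by reordering. Hence the maximal ranks of $\partial_\bta\mathbf G$ and $[\partial_\bth\mathbf G,\partial_\bta\mathbf G]$ are
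\[
q=\min_\cB\{\rho(\cB)+m(\cA\setminus\cB)\},\qquad
\bar q=\min_\cB\{\bar\rho(\cB)+m(\cA\setminus\cB)\}.
\]
Both are attained almost everywhere. By Lemma~\ref{lem:crit}, each of (a) and (b) is equivalent to $q=\bar q$.

Suppose $q=\bar q$, and let $\cB$ attain $\bar q$. Since $\rho\le\bar\rho$, it also attains $q$, and $\rho(\cB)=\bar\rho(\cB)$. Comparing $\cB$ with $\cB\cup\cB'$ gives \eqref{eq:saturate}. At a regular point, form $\mathbf h$ from $\rho(\cB)$ of the functions $G_j(x|\cdot)$, $j\in\cB$, with independent $\bta$-gradients. Nearby, their full gradients are a basis of $\bar V_\cB$. Every $G_j(x|\cdot)$ with $j\in\cB$ is therefore constant on the local fibers of $\mathbf h$, which gives \eqref{eq:absorb}.

Conversely, assume (c) and fix a regular point of the open set. Choose a matrix $\mathbf A$ with $\partial_\bth\mathbf h=(\partial_\bta\mathbf h)\mathbf A$. Then $\partial_\bth\mathbf G=(\partial_\bta\mathbf G)\mathbf A$ holds in the rows belonging to $\cB$. Apply Rado's theorem in $\R^D/V_\cB$. By \eqref{eq:saturate}, the other $m(\cA\setminus\cB)$ rows of $\partial_\bta\mathbf G$, with repetitions over $k$ omitted, are independent modulo $V_\cB$ for almost every $\bt$. We can thus satisfy those rows too by adding vectors of $V_\cB^\perp$ to the columns of $\mathbf A$. Fubini's theorem gives (a).
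\end{IEEEproof}

\subsection{Discussion}

There are only two mechanisms. On $\cB$ the attack hides $\bth$ even from an unquantized observer. On the other sensors it has enough remaining freedom to move every cell probability. The choice $\cB=\cA$, $\mathbf h=\lambda\bth+\bta$ is the form in \cite[Corollary~1]{ZBKL}. The choice $\cB=\emptyset$ gives the rank condition that should replace $D>M$. By \eqref{eq:saturate}, every sensor with $R_j-1>D$ must belong to $\cB$.

\section{The Minimum Dimension of an Invertible Attack}\label{sec:dim}

We now drop stationarity. Let $X$ be the disjoint union of one real line per channel. The \emph{velocity fields} of the model are the vector fields on $X$ with components
\begin{equation}\label{eq:v}
v_i^{\bth,l}(x)=-\frac{\partial_{\theta_l}F_i(x|\bth)}{f_i(x|\bth)},\qquad\bth\in\Theta,\quad1\le l\le D_\theta.
\end{equation}
They describe how quantiles move. Define the \emph{transport} $\varphi_{\bth\bth'}$ on each line by $F_i(\varphi_{\bth\bth'}(x)|\bth')=F_i(x|\bth)$. It is an increasing diffeomorphism. Along a smooth path $\bth(s)$, differentiation shows that $x(s)=\varphi_{\bth(0)\bth(s)}(x)$ solves
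\begin{equation}\label{eq:flow}
\dot x=\sum_l\dot\theta_l(s)\,v^{\bth(s),l}(x).
\end{equation}

Let $\fg$ be the real Lie algebra generated by the velocity fields under $[u,w]=uw'-u'w$. A subscript on $\fg$ denotes restriction to a channel or a set of channels, and $d_i=\dim\fg_i$.

We index the coordinates of $\R^M$ by the threshold points, so each coordinate belongs to a channel, and we also view $\bt$ as a point of $\R^M$. For $\by\in\R^M$, let $u(\by)\in\R^M$ list the values of $u$ at the coordinates of $\by$, and put $\fg(\by)=\{u(\by):u\in\fg\}$. The map $\by\mapsto u(\by)$ is a vector field on $\R^M$, and this lifting preserves brackets.

For an invertible attack, write $Y_i(\cdot;\bta)$ for the inverse of $T_i(\cdot;\bta)$, and let $\by(\bta)\in\R^M$ list the effective thresholds $Y_i(t_{jr};\bta)$. Then $G_i(x|\bth,\bta)=F_i(Y_i(x;\bta)|\bth)$ and $\by(\mathbf 0)=\bt$. Dividing each row of \eqref{eq:range} by the corresponding value of $f_i$ turns it into
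\begin{equation}\label{eq:tangent}
v^{\bth,l}(\by(\bta))\in\mathscr R(\partial_\bta\by)\quad\text{for all }l.
\end{equation}

\subsection{Attacks on a Known Quantizer}

We first show that $m$ parameters can move any $m$ thresholds to any positions. For $\bta\in\R^m$ define
\begin{equation}\label{eq:interp}
Y^{(m)}(x;\bta)=\tau_1+\int_0^xe^{p(\tanh s)}\,ds,\qquad p(w)=\sum_{l=2}^m\tau_lw^{l-2}.
\end{equation}
The exponent is bounded in $s$, so this is an increasing diffeomorphism of $\R$. It is the identity at $\bta=\mathbf 0$.

\begin{lemma}\label{lem:interp}
For all $t_1<\dots<t_m$, the map $\bta\mapsto(Y^{(m)}(t_r;\bta))_{r=1}^m$ is an analytic diffeomorphism from $\R^m$ onto the set of increasing $m$-tuples.
\end{lemma}
\begin{IEEEproof}
The case $m=1$ is clear. For $m\ge2$, it suffices to show that the increments
\[
\Delta_r(p)=\int_{t_r}^{t_{r+1}}e^{p(\tanh s)}\,ds,\qquad1\le r\le m-1,
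\]
map the polynomials of degree at most $m-2$ diffeomorphically onto $(0,\infty)^{m-1}$. Let $I_r=[\tanh t_r,\tanh t_{r+1}]$. If the derivative of $\Delta$ in a direction $q$ vanishes, then $q$ has a zero inside each of the $m-1$ intervals $I_r$, so $q=0$. Thus $\Delta$ is a local diffeomorphism.

Suppose $\|p_n\|\to\infty$ while $\Delta(p_n)$ stays in a compact subset of $(0,\infty)^{m-1}$. Along a subsequence, $p_n/\|p_n\|\to q\ne0$. Since no increment tends to infinity, $q\le0$ on $I=\bigcup_rI_r$. Since none tends to zero, $q$ has a zero in every $I_r$. A zero in the interior of $I$ has multiplicity at least two and lies in at most two of the $I_r$. A zero at an endpoint of $I$ lies in only one. So $q$ has at least $m-1$ zeros counted with multiplicity, which is impossible.

Hence $\Delta$ is proper, and therefore a covering map. Its target is simply connected, so it is a diffeomorphism.
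\end{IEEEproof}

\begin{theorem}\label{thm:known}
For every $\bt\in\cT$, the least dimension of an invertible OGDSA for $\bt$ is
\[
D(\bt)=\dim\fg(\bt).
\]
An invertible attack of smaller dimension fails to be optimal at almost every $(\bth,\bta)$.
\end{theorem}
\begin{IEEEproof}
Suppose \eqref{eq:tangent} holds on a set of $(\bth,\bta)$ of positive measure. Then appending the columns $v^{\bth,l}(\by(\bta))$ to $\partial_\bta\by$ does not increase its maximal rank. Let $\Omega'$ be the dense open set where $\partial_\bta\by$ has that rank. It follows that \eqref{eq:tangent} holds on all of $\Theta\times\Omega'$.

By the constant rank theorem, $\by$ maps a small neighborhood of any point of $\Omega'$ onto a submanifold of dimension at most $D$. This submanifold does not depend on $\bth$, and every lifted velocity field is tangent to it. Their iterated brackets are then tangent to it as well. Thus $\dim\fg(\by(\bta))\le D$ on $\Omega'$. Letting $\bta\to\mathbf 0$, lower semicontinuity gives $\dim\fg(\bt)\le D$.

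For attainment we use Nagano's theorem \cite{Nagano}. Given a Lie algebra of analytic vector fields, every point lies on an analytic immersed submanifold whose tangent spaces are the spaces of values of the algebra. Take an analytic local parameterization $\by(\bta)$ of this submanifold for the lifted $\fg$, with $\by(\mathbf 0)=\bt$. Restrict it to a ball on which the coordinates in each channel stay ordered. It has $\dim\fg(\bt)$ parameters and satisfies \eqref{eq:tangent} everywhere. By Lemma~\ref{lem:interp}, applied to each channel, it is realized by an invertible attack.
\end{IEEEproof}

\subsection{Evaluation of the Minimum}

Call a point of $X$ \emph{frozen} if all velocity fields vanish there, and \emph{active} otherwise. All of $\fg$ vanishes at a frozen point. If $d_i>0$, the frozen points of line $i$ are isolated.

The \emph{order} of a field at a point is its order of vanishing. Bracketing with any field lowers the order by at most one, and
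\begin{equation}\label{eq:order}
\text{fields of distinct finite orders $\alpha$ and $\beta$ have a bracket of order }\alpha+\beta-1.
\end{equation}
Repeated bracketing with a field of order zero gives the following fact.

\smallskip\noindent
\emph{Ideal property.} If an ideal of $\fg$ is not identically zero on a line, then at each active point of that line some member of the ideal is nonzero.

\begin{lemma}\label{lem:lie}
We have $d_i\in\{0,1,2,3,\infty\}$. If $d_i=\infty$, every finite Taylor polynomial at an active point is realized by a member of $\fg_i$. If $d_i=1,2,3$, each maximal interval of active points has an analytic coordinate $z$, ranging over all of $\R$, in which $\fg_i$ is, respectively,
\begin{equation}\label{eq:normal}
\spn\{1\},\qquad\spn\{1,z\},\qquad\spn\{1,\cos z,\sin z\}.
\end{equation}
In particular, all fields in a finite-dimensional $\fg_i$ are complete.
\end{lemma}
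\begin{IEEEproof}
By \eqref{eq:order}, the finite orders occurring at an active point form an initial segment of $\{0,1,2,\dots\}$. By analyticity, this segment has $d_i$ elements. If it contains $3$, bracketing repeatedly with a field of order $2$ produces every larger order. This proves the first two assertions.

In each finite case we choose a field $e$ with no active zero and take $z=\int dx/e$, so that $e=\partial_z$.
\begin{itemize}
\item If $d_i=1$, any nonzero $e$ will do.
\item If $d_i=2$, then \eqref{eq:order} shows that $\fg_i$ is nonabelian. Let $e$ span its derived algebra. The ideal property applies to $e$, and a field $w$ with $[e,w]=e$ equals $z$ plus a constant.
\item If $d_i=3$, then \eqref{eq:order} gives $[\fg_i,\fg_i]=\fg_i$. The fields vanishing at an active point form a two-dimensional subalgebra, so $\fg_i\cong\mathfrak{sl}_2(\R)$. Choose $e$ so that $\operatorname{ad}e$ has eigenvalues $0,\pm\sqrt{-1}$. If $e$ had an active zero, $\operatorname{ad}e$ would preserve the flag defined by order there and would have real eigenvalues. So it has none. In the coordinate $z$, every field solves $u'''+u'=0$.
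\end{itemize}

It remains to show that the range of $z$ is $\R$. Transports fix the frozen points, so they map each maximal active interval onto itself. In the coordinate $z$, equation \eqref{eq:flow} extends by \eqref{eq:normal} to an equation with a global flow on $\R$. A finite endpoint of the range of $z$ would be fixed by this flow for every path $\bth(s)$. All the extended generators would vanish there, and hence so would the algebra they generate. This is impossible, because that algebra contains $1$.
\end{IEEEproof}

For $1\le d_i\le3$, solving \eqref{eq:flow} gives $F_i(x|\bth)=\Psi(\gamma_\bth(z(x)))$ on each active interval, for some function $\Psi$. Here $\gamma_\bth$ is a translation, an affine map, or a lifted M\"obius map of $\tan(z/2)$, respectively. Every other model that depends on $\bth$ has $d_i=\infty$.

Let $\cF$ and $\cI$ be the sets of channels with $d_i<\infty$ and $d_i=\infty$. Call two active points $a,b$ on lines of $\cI$ \emph{twins} if there is a germ of an analytic diffeomorphism $\psi$ with $\psi(a)=b$ and
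\[
v^{\bth,l}(\psi(x))=\psi'(x)\,v^{\bth,l}(x)\quad\text{for all }\bth,l.
\]
This is an equivalence relation. Equal active thresholds on identically distributed channels of $\cI$ are an example. Let $c(\bt)$ be the number of twin classes among the active threshold points of $\cI$.

\begin{theorem}\label{thm:twins}
For every $\bt\in\cT$,
\[
D(\bt)=\dim\fg_\cF(\bt)+c(\bt).
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:known}, $D(\bt)$ is the rank of the functionals $\ev_a:u\mapsto u(a)$ at the threshold points. Frozen points give zero. Twins give proportional functionals, since $\psi$ preserves brackets. Fix an active threshold point $b$ of $\cI$. It suffices to find $u\in\fg$ with $u(b)\ne0$ that vanishes at every threshold point other than $b$ and its twins.

Call a set $A\subseteq X$ \emph{removable} if, for every $n$, some $u\in\fg$ has $u(b)\ne0$ and has order at least $n$ throughout $A$.

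\emph{Step 1: The union of two removable sets $A,A'$ is removable.} Take $u,w$ nonzero at $b$, of order at least $n+2$ on $A$ and $A'$, respectively. Take $s\in\fg$ of order two at $b$. By \eqref{eq:order}, $[u,[w,s]]$ is nonzero at $b$. Its order is at least $n$ on $A\cup A'$.

\emph{Step 2: The union of the lines of $\cF$ is removable.} The fields vanishing on these lines form an ideal of finite codimension. This ideal cannot vanish identically on the line of $b$, so the ideal property applies.

\emph{Step 3: If $a$ is an active point of $\cI$ and $\{a\}$ is not removable, then $a$ is a twin of $b$.} Choose $e\in\fg$ nonzero at both points. Use local coordinates $z$, centered at $a$ and at $b$, in which $e=\partial_z$. Write $u_a(z)$ and $u_b(z)$ for the coefficients of $u\in\fg$ in these coordinates.

Since $\{a\}$ is not removable, $u(b)$ is a linear function of a finite Taylor polynomial of $u$ at $a$. So there is a polynomial $P$ with $u_b(0)=(P(\partial_z)u_a)(0)$ for all $u\in\fg$. Replacing $u$ by $(\operatorname{ad}e)^nu$ for every $n$ gives
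\[
u_b=P(\partial_z)u_a
\]
as germs. Applying this identity to a bracket yields
\[
P(\partial_z)[u_a,w_a]=[P(\partial_z)u_a,P(\partial_z)w_a].
\]
At $z=0$ only finitely many derivatives occur. By Lemma~\ref{lem:lie}, we may give $u_a$ and $w_a$ the corresponding derivatives of $\exp(\lambda z)$ and $\exp(\mu z)$. We obtain
\[
(\mu-\lambda)P(\lambda+\mu)=(\mu-\lambda)P(\lambda)P(\mu)\quad\text{for all }\lambda,\mu\in\R.
\]
Comparing degrees shows that $P$ is constant, and taking $u=e$ shows that $P=1$. Thus $u_b=u_a$ for all $u$, and identifying the two coordinates gives $\psi$.

The three steps together supply the required field.
\end{IEEEproof}

\subsection{Attacks on an Unknown Quantizer}

The attack in Theorem~\ref{thm:known} is local and depends on $\bt$. We now remove both restrictions.

Call two channels of the same sensor \emph{duplicates} if they have the same velocity fields. Duplicates have the same transports and the same functionals $\ev_a$, and we attack them with the same map. In the rest of this subsection we keep one channel from each class of duplicates. For a set $\cC$ of retained channels, $M_\cC$ denotes the number of its threshold points.

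\begin{lemma}\label{lem:generic}
For almost every $\bt$, all threshold points on channels with $d_i\ge1$ are active, and any two threshold points on channels with $d_i\ge2$ have linearly independent functionals.
\end{lemma}
\begin{IEEEproof}
The first claim holds because frozen points are isolated. For points $(i,x)$ and $(i',x')$, it suffices to find $u,w\in\fg$ for which
\[
u_i(x)w_{i'}(x')-u_{i'}(x')w_i(x)
\]
is not identically zero on $\cT$.

Suppose first that $x$ and $x'$ are different coordinates of $\cT$. Fix an active $x$ and take $w_i(x)\ne0$. Since $d_{i'}\ge2$, some $u$ has $u_i(x)=0$ and $u_{i'}\not\equiv0$. The expression is then a nonzero analytic function on $\R^2$, so it vanishes on no open set.

Otherwise $x=x'$, and $i,i'$ are different channels of one sensor. Suppose the expression always vanishes. On some interval we then have $u_{i'}=\kappa u_i$ for all $u$, with a fixed analytic $\kappa\not\equiv0$. Hence $\kappa[u,w]_i=[u,w]_{i'}=\kappa^2[u,w]_i$. Since $\fg_i$ is nonabelian, $\kappa=1$. By analyticity the channels are duplicates, a contradiction.
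\end{IEEEproof}

Let $\fs$ be the restriction of $\fg$ to the channels with $d_i\le2$. It is finite-dimensional and solvable. Put
\[
r_0=\max_{\bt\in\cT}\dim\fs(\bt).
\]
With binary sensors, $r_0$ can be smaller than $\dim\fs$. The next lemma shows that a single subalgebra of dimension $r_0$ nevertheless serves all quantizers.

\begin{lemma}\label{lem:ideal}
There is an ideal $\fh\subseteq\fs$ of dimension $r_0$ with $\fh(\bt)=\fs(\bt)$ for every $\bt\in\cT$.
\end{lemma}
\begin{IEEEproof}
Let $\fn=[\fs,\fs]$, and let $\fn^\perp\subseteq\fs^*$ be its annihilator. The algebra $\fn$ vanishes on channels with $d_i\le1$. For $d_i=2$, let $\chi_i(u)$ be the coefficient of $z$ in \eqref{eq:normal} on one active interval. Then $0\ne\chi_i\in\fn^\perp$ and
\begin{equation}\label{eq:aff}
[w,u]_i=\chi_i(u)w_i-\chi_i(w)u_i,
\end{equation}
which holds on the whole line by analyticity. For $w\in\fn$ we have $w_i=\ell_i(w)e_i$, where $\ell_i\in\fn^*$ and $e_i$ has no active zero.

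Let $E_\bt\subseteq\fs^*$ be the span of the functionals $\ev_a$ at the threshold points. Write $E_\bt=E_\bt^0+\sum_\chi E_\bt^\chi$. Here $E_\bt^0$ comes from the channels with $d_i=1$, and $E_\bt^\chi$ from those with $d_i=2$ and $\chi_i=\chi$. We claim that
\begin{equation}\label{eq:split}
E_\bt\cap\fn^\perp=E_\bt^0+\sum_\chi(E_\bt^\chi\cap\R\chi).
\end{equation}
The inclusion $\supseteq$ is clear. For the other, let $\omega_0+\sum_\chi\omega_\chi$ vanish on $\fn$, and choose $u$ for which the numbers $\chi(u)$ are distinct. Bracket any $w\in\fn$ with $u$ a total of $n$ times. By \eqref{eq:aff}, $\sum_\chi\chi(u)^n\omega_\chi(w)=0$ for all $n\ge0$. The Vandermonde determinant shows that each $\omega_\chi$ vanishes on $\fn$. For arbitrary $u,w\in\fs$, \eqref{eq:aff} now gives $\chi(u)\omega_\chi(w)=\chi(w)\omega_\chi(u)$. Hence $\omega_\chi\in\R\chi$. This proves \eqref{eq:split}, and also that $E_\bt^\chi\cap\fn^\perp\subseteq\R\chi$.

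At an active point $a$ of a channel $i(a)$ with $d_{i(a)}=2$, the restriction of $\ev_a$ to $\fn$ is a nonzero multiple of $\ell_{i(a)}$. So $\chi\in E_\bt^\chi$ exactly when some family of threshold points on these channels has independent $\ev_a$ and dependent $\ell_{i(a)}$. The dependence does not involve $\bt$. The independence, if it holds for one $\bt$, holds for almost every $\bt$. Also, $E_\bt^0$ is contained in a fixed subspace and equals it almost everywhere. By \eqref{eq:split}, there is therefore a fixed subspace $\Lambda\subseteq\fn^\perp$ with
\[
E_\bt\cap\fn^\perp\subseteq\Lambda\quad\text{for all }\bt,
\]
and equality holds for almost every $\bt$.

For almost every $\bt$, the restriction $E_\bt\to\fn^*$ is onto, because the $\ell_i$ span $\fn^*$. Thus $r_0=\dim\fn+\dim\Lambda$. Choose $\Lambda'$ with $\fn^\perp=\Lambda\oplus\Lambda'$, and let $\fh$ be the common kernel of $\Lambda'$. It has dimension $r_0$, and it is an ideal because it contains $\fn$. For every $\bt$ we have $E_\bt\cap\Lambda'=0$, so restriction to $\fh$ is injective on $E_\bt$. Hence $\dim\fh(\bt)=\dim\fs(\bt)$.
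\end{IEEEproof}

Finally, divide the channels with $d_i=3$ into \emph{projective classes}. Two channels belong to the same class when the restrictions $\fg\to\fg_i$ have the same kernel. For each class $\cC$ we have $\fg_\cC\cong\mathfrak{sl}_2(\R)$.

\begin{theorem}\label{thm:main}
Let
\begin{equation}\label{eq:main}
D^*=r_0+\sum_{\cC}\min\{3,M_\cC\}+M_\cI,
\end{equation}
where the sum is over the projective classes.
\begin{enumerate}
\item[(i)] There is an invertible attack with $\Omega=\R^{D^*}$ that is both exact and a blind OGDSA.
\item[(ii)] We have $D(\bt)\le D^*$ for every $\bt$, with equality for almost every $\bt$. Consequently, any invertible attack with $D<D^*$ fails to be optimal at almost every $(\bth,\bta,\bt)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) We divide the channels into blocks and give each block its own parameters. For every $\bt$, each block will have two properties.
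\begin{enumerate}
\item[(P1)] Condition \eqref{eq:tangent} holds for all $(\bth,\bta)$.
\item[(P2)] The set of all $\by(\bta)$ is invariant under every transport, applied to each coordinate.
\end{enumerate}
Both properties pass to the product of the blocks. Property (P1) gives a blind OGDSA. By (P2), for any $\bth,\bth',\bta$ there is a $\bta'$ with $\by(\bta')=\varphi_{\bth\bth'}(\by(\bta))$. The cell probabilities at $(\bth',\bta')$ then equal those at $(\bth,\bta)$, which gives exactness.

\emph{Interpolation blocks.} Let each channel of $\cI$, and each channel of a projective class with $M_\cC\le2$, be a block. On a channel of sensor $j$ use $Y_i=Y^{(m_j)}$. By Lemma~\ref{lem:interp}, $\partial_\bta\by$ is nonsingular and $\by$ reaches every increasing tuple. So (P1) and (P2) hold.

\emph{Projective blocks.} Palais's theorem \cite{Palais} states that a finite-dimensional Lie algebra of complete vector fields generates an action of the corresponding simply connected Lie group. By Lemma~\ref{lem:lie}, it applies to $\fg_\cC$ and to $\fs$. In both cases the transports are given by group elements. Indeed, \eqref{eq:flow} lifts to a time-dependent invariant equation on the group, whose solutions exist along the whole path.

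For a class with $M_\cC\ge3$, let $Y$ range over this action. The group is the universal cover of $SL_2(\R)$. The Iwasawa decomposition parameterizes it diffeomorphically by $\R^3$, as a product of three one-parameter subgroups. Thus $Y$ is a composition of three analytic flows. The set of all $\by(\bta)$ is the orbit of $\bt$, and $\mathscr R(\partial_\bta\by)=\fg_\cC(\by(\bta))$. This gives (P1) and (P2).

\emph{The solvable block.} Let $\Gamma$ be the simply connected group of $\fs$, and $H$ the connected normal subgroup whose algebra is the ideal $\fh$ of Lemma~\ref{lem:ideal}. A connected Lie subgroup of a simply connected solvable group is closed and simply connected, and is parameterized diffeomorphically by a product of one-parameter subgroups \cite[Section~3.18]{Var}. Let $Y$ range over the action of $H\cong\R^{r_0}$.

At $\bt$, the orbits of $H$ and $\Gamma$ have the same dimension. By normality, $H\gamma\bt=\gamma H\bt$ for every $\gamma\in\Gamma$, so every $H$-orbit in $\Gamma\bt$ has that dimension and is open in $\Gamma\bt$. Since $\Gamma\bt$ is connected, $H\bt=\Gamma\bt$. Properties (P1) and (P2) follow as before. The blocks use $D^*$ parameters in total.

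(ii) The inequality follows from (i). For the generic value, we first show that
\begin{equation}\label{eq:direct}
\fg_\cF=\fs\oplus\bigoplus_\cC\fg_\cC .
\end{equation}
Fix $\cC$. The kernel of the restriction to any other class maps onto the simple algebra $\fg_\cC$, since the two kernels are distinct and have the same codimension. The kernel of the restriction to $\fs$ also maps onto $\fg_\cC$, since $\fg_\cC$ is not a quotient of a solvable algebra. An iterated bracket of these ideals lies in all of them. It still maps onto $\fg_\cC$, because $[\fg_\cC,\fg_\cC]=\fg_\cC$. So $\fg_\cF$ contains each summand $\fg_\cC$, which proves \eqref{eq:direct}.

Take $\bt$ as in Lemma~\ref{lem:generic}, with $\dim\fs(\bt)=r_0$ as well. Almost every $\bt$ qualifies. No two threshold points are twins, so $c(\bt)=M_\cI$. Within a class $\cC$, the kernels of the $\ev_a$ are distinct two-dimensional subalgebras of $\mathfrak{sl}_2(\R)$. These are the stabilizers of distinct lines in $\R^2$. A traceless matrix that preserves three distinct lines is zero, so any three of the functionals are independent. Thus $\dim\fg_\cC(\bt)=\min\{3,M_\cC\}$. Theorem~\ref{thm:twins} and \eqref{eq:direct} now give $D(\bt)=D^*$. The last assertion follows from Theorem~\ref{thm:known} and Fubini's theorem.
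\end{IEEEproof}

For one stationary $R$-level sensor with $d=\dim\fg$, formula \eqref{eq:main} and Lemma~\ref{lem:generic} give
\begin{equation}\label{eq:single}
D^*=\min\{R-1,d\}.
\end{equation}
For any group of sensors with all $R_j\ge4$, they give $D^*=\dim\fg_\cF+M_\cI$.

\begin{corollary}\label{cor:minimax}
Under the attack of Theorem~\ref{thm:main}, for every $\bt$ and every nonnegative measurable loss for estimating $\bth$, the minimax risk over $(\bth,\bta)$ equals the minimax risk based on the unattacked data alone. Estimators may be biased and randomized.
\end{corollary}
\begin{IEEEproof}
Fix one law $Q$ of the attacked data. By exactness, each $\bth$ has a $\bta(\bth)$ that produces $Q$. Given any estimator, replace its attacked input by an independent draw from $Q$. The new estimator uses only unattacked data, and its risk at $\bth$ equals the old risk at $(\bth,\bta(\bth))$. This proves one inequality. The other holds because the FC may ignore the attacked data.
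\end{IEEEproof}

\subsection{Discussion}

The attack in Theorem~\ref{thm:main} uses the model and the numbers $R_j$. An adversary who does not even know the model can apply \eqref{eq:interp} to every channel and obtain an exact blind OGDSA of dimension $M$. If the quantization regions need not be intervals, however, the number of levels no longer bounds the dimension.

\begin{corollary}\label{cor:borel}
Suppose an invertible attack is optimal at all $(\bth,\bta)$ whichever two Borel regions sensor $j$ uses. Let $i$ be a channel of that sensor, and suppose that $\int_Ig_i\,dx$ can be differentiated under the integral sign for every Borel set $I$. Then $D\ge d_i$. In particular, no such attack exists if $d_i=\infty$.
\end{corollary}
\begin{IEEEproof}
Fix $(\bth,\bta)$ and put $\nu(I)=\int_I\nabla_{(\bth,\bta)}g_i\,dx$. By Lyapunov's theorem \cite{Lyap}, a finite nonatomic vector measure has a convex range. The range of $\nu$ is also symmetric, since $\nu(I^c)=-\nu(I)$. It therefore contains a neighborhood of zero in its span.

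Suppose \eqref{eq:range} fails for channel $i$ alone at some threshold quantizer. Then this span contains a vector $(\mathbf w,\mathbf 0)$ with $\mathbf w\ne\mathbf 0$. So $\nu(I)=(\epsilon\mathbf w,\mathbf 0)$ for some $I$ and $\epsilon>0$. For the regions $I,I^c$, the proof of Lemma~\ref{lem:crit} gives $\mathbf E\ne0$, a contradiction. Hence the attack on channel $i$ is a blind OGDSA for every $R$, and \eqref{eq:single} gives $D\ge d_i$.
\end{IEEEproof}

\section{Worked Examples}\label{sec:worked}

\subsection{Data Injection in Sensor Networks}

Let all measurements be $\mathcal N(\theta,\sigma^2)$ with both parameters unknown, and let each sensor have $16$ levels, as in \cite[Section~V-B]{ZBKL}. Then $\fg=\spn\{1,x\}$, acting identically on all channels. So $D^*=2$ for any number of sensors, attained by a common gain and offset. The count in \cite{ZBKL}, even in its form for identically distributed samples, calls for more than $15$ parameters per sensor.

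\subsection{Delay Estimation in Radar}

Let $x_{jk}=s(\eta_k-\theta)+n_{jk}$, where $s$ is a Gaussian pulse, the noise is Gaussian with known variance, and there are $L$ distinct sampling times $\eta_k$. The velocity on channel $(j,k)$ is the constant $-s'(\eta_k-\theta)$. Distinct translates of $s'$ are linearly independent, so $\fg$ is abelian of dimension $L$. Hence $D(\bt)=D^*=L$ for every $\bt$.

In \cite[Section~V-C]{ZBKL}, where $L=40$, a single offset is found not to be optimal. Theorem~\ref{thm:known} shows that no invertible attack with fewer than $40$ parameters is an OGDSA there. A retransmission delay does succeed with one parameter, but it acts on the waveform and is not a transformation of individual samples.

\subsection{Estimation of a Mixing Proportion}

Let $F(x|\theta)=(1-\theta)\Phi(x)+\theta\Phi(x-\mu)$, with $0<\theta<1$ and known $\mu>0$. Then
\[
v^\theta(x)=\frac{\Phi(x)-\Phi(x-\mu)}{\Phi'(x)\,(1+\theta\zeta(x))},\qquad\zeta(x)=e^{\mu x-\mu^2/2}-1.
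\]
These fields are positive, and they are linearly independent for distinct $\theta$. So $d=\infty$ and no point is frozen. Twins have the same ratio $v^\theta/v^{\theta'}$, which determines $\zeta(x)$ and hence $x$. By Theorem~\ref{thm:twins}, one sensor has $D(\bt)=R-1$ at \emph{every} quantizer. If the channels have distinct values of $\mu$, there are no duplicates and $D^*=M$.

Invertibility is essential to this lower bound. Replacing each measurement with probability $\tau$ by a fresh $\mathcal N(\mu,1)$ sample gives \eqref{eq:absorb} with $h=\theta+\tau(1-\theta)$, using one parameter.

\subsection{The Role of Brackets}

Let $F(\cdot|\theta)$ be the law at time $\theta$ of the solution of $dx/d\theta=1+\theta\tanh x$ with a standard Gaussian initial value. The velocity fields span only $1$ and $\tanh x$. The attack with $Y(x;\bta)=x+\tau_1+\tau_2\tanh x$, $\tau_2>-1$, is therefore optimal at $\bta=\mathbf 0$ for all $\theta$ and $\bt$. However, $\fg$ contains every derivative of $\tanh x$, so $d=\infty$ and $D^*=R-1$. For $R\ge4$ the same attack fails almost everywhere.

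\section{Conclusion}\label{sec:concl}

We have determined the least number of parameters with which an invertible spoofing attack makes quantized data useless, both at each threshold quantizer and when the thresholds are unknown. The two answers agree for almost every quantizer. The optimum blind attack is assembled from affine maps, M\"obius maps and monotone interpolation, and its guarantee holds in the minimax sense at every sample size. For stationary sensors we have also classified the general attacks that are optimal almost everywhere. The proofs use analyticity and scalar measurements, and vector measurements are not covered.

\begin{thebibliography}{99}
\bibitem{ZBKL} J. Zhang, R. S. Blum, L. Kaplan, and X. Lu, ``Functional forms of optimum spoofing attacks for vector parameter estimation in quantized sensor networks,'' arXiv:1605.07284, 2016.
\bibitem{SM} P. Stoica and T. L. Marzetta, ``Parameter estimation problems with singular information matrices,'' \emph{IEEE Trans. Signal Process.}, vol. 49, 2001.
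\bibitem{IDQD} J. Zhang, R. S. Blum, L. Kaplan, and X. Lu, ``A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data,'' arXiv:1605.07679, 2016.
\bibitem{AZB} B. Alnajjab, J. Zhang, and R. S. Blum, ``Attacks on sensor network parameter estimation with quantization: Performance and asymptotically optimum processing,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{ZWBK} J. Zhang, X. Wang, R. S. Blum, and L. M. Kaplan, ``Attack detection in sensor network target localization systems with quantized data,'' arXiv:1705.05424, 2017.
\bibitem{LNR} Y. Liu, P. Ning, and M. K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol. 14, 2011.
\bibitem{UB} J. Ueda and J. Blevins, ``Affine transformation-based perfectly undetectable false data injection attacks on remote manipulator kinematic control with attack detector,'' arXiv:2405.11047, 2024.
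\bibitem{AA} R. Alisic and S. Amin, ``How sensor attacks transfer across Lie groups,'' arXiv:2604.03461, 2026.
\bibitem{CMF} E. A. Catchpole, B. J. T. Morgan, and S. N. Freeman, ``Estimation in parameter-redundant models,'' \emph{Biometrika}, vol. 85, 1998.
\bibitem{Lindley} D. V. Lindley, ``Fiducial distributions and Bayes' theorem,'' \emph{J. Roy. Statist. Soc. B}, vol. 20, 1958.
\bibitem{Brillinger} D. R. Brillinger, ``Necessary and sufficient conditions for a statistical problem to be invariant under a Lie group,'' \emph{Ann. Math. Statist.}, vol. 34, 1963.
\bibitem{FFS} A. M. Fraser, D. A. S. Fraser, and A.-M. Staicu, ``Second order ancillary: A differential view from continuity,'' \emph{Bernoulli}, vol. 16, 2010.
\bibitem{Lie} S. Lie, ``Theorie der Transformationsgruppen I,'' \emph{Math. Ann.}, vol. 16, 1880.
\bibitem{AS} A. Agrachev and A. Sarychev, ``Control on the manifolds of mappings with a view to the deep learning,'' arXiv:2008.12702, 2020.
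\bibitem{Ribet} K. A. Ribet, ``Galois action on division points of abelian varieties with real multiplications,'' \emph{Amer. J. Math.}, vol. 98, 1976.
\bibitem{Ramsay} J. O. Ramsay, ``Estimating smooth monotone functions,'' \emph{J. Roy. Statist. Soc. B}, vol. 60, 1998.
\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{Nagano} T. Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol. 18, 1966.
\bibitem{Palais} R. S. Palais, ``A global formulation of the Lie theory of transformation groups,'' \emph{Mem. Amer. Math. Soc.}, no. 22, 1957.
\bibitem{Var} V. S. Varadarajan, \emph{Lie Groups, Lie Algebras, and Their Representations}. Springer, 1984.
\bibitem{Lyap} A. A. Lyapunov, ``Sur les fonctions-vecteurs compl\`etement additives,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 4, 1940.
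\end{thebibliography}

\end{document}
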